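\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[noadjust]{cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\col}{\mathbf{r}}
\newcommand{\eps}{\boldsymbol{\epsilon}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Hk}{\mathbf{H}_k}
\newcommand{\fk}{\mathbf{f}_k}
\newcommand{\dk}{\overline{\mathbf{d}}_k}
\newcommand{\SNR}{\mathrm{SNR}}

\begin{document}

\title{Compressive K-Means Guarantees via a Single Orthogonal Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cluster centers can be estimated from a few random projections of each data
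sample. Pourkamali-Anaraki, Becker, and Hughes stated error bounds for the two
sides of the resulting linear system, for projections with i.i.d.\ zero-mean
entries of finite fourth moment. We give a short, self-contained proof of their
theorem with the same constants. One coordinate of the error is written as a
sum in which every term ends in a new, independent, zero-mean factor. The terms
are therefore orthogonal, and the mean squared error can be read off. This one
step handles the noise, the averaging, and the projections together, and the
matrix bound is its noiseless case. The argument also applies when blocks of
samples share a projection matrix.
\end{abstract}

\section{Introduction}

Many high-dimensional datasets are well described by sparse combinations of a
few learned atoms, and algorithms such as K-SVD \cite{KSVD} find these atoms
from examples. When the examples are too costly to store or transmit, one can
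keep only a few random projections of each and learn from those
\cite{Studer,CKSVD}. Very sparse projections \cite{Li} make this especially
cheap.

Pourkamali-Anaraki, Becker, and Hughes \cite{PBH} analyzed such a scheme in the
case of K-means clustering. A center is then updated by solving a linear system
$\Hk\mathbf{d}_k=\fk$. Their main theorem says that $\Hk$ is close to the
identity and $\fk$ is close to the true center, with explicit failure
probabilities that depend on the projections through their size and kurtosis.

This paper makes two contributions. The first is a proof of that theorem, at
full strength, from one scalar identity and Markov's inequality. The entries in
a single row of $\col\col^T-\Id$, where $\col$ is a normalized projection
vector, can be ordered so that each brings in one new independent variable. The
noise fits at the front of the same ordering. No matrix of moments has to be
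evaluated.

The second is a by-product. The identity remains valid when a projection matrix
is reused across a block of samples, as in the algorithm of \cite{PBH}, and so
it gives the exact cost of this reuse in the K-means model.

\section{Prior Work on Compressive Error Bounds}\label{sec:prior}

The arXiv version of \cite{PBH} states the theorem without proof, but the
calculation behind it appears in several places. Pourkamali-Anaraki and Hughes
\cite{ICML} gave finite-sample guarantees for estimating a mean from the same
class of projections. Pourkamali-Anaraki \cite{Cov} evaluated the whole matrix
$\E[\R\R^T\x\x^T\R\R^T]$ by sorting its entries into cases. A related kurtosis
term occurs in the variance formulas of Li, Hastie, and Church \cite{Li}.

The shortest calculations we know concern one projection vector $\col$, with
unit-variance entries, and one fixed vector $\x$. They are the closest to
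ours. Belouze \cite{Belouze} works with one coordinate of $\col\col^T\x$, as we
do. He expands its square, evaluates the three kinds of fourth-order monomials
that arise, and centers the result using unbiasedness. Shukla and Shin
\cite[Thm.~3.6 and Rem.~3.9]{Shukla} work with $\E[(\col\col^T-\Id)^2]$. This
reduces to the matrix $\E[\|\col\|_2^2\,\col\col^T]$, which is classical in
multivariate statistics and source separation \cite{Mori,Cardoso}.

These calculations lead to an elementary proof of the theorem in four stages:
\begin{enumerate}
\item evaluate the fourth-order moments for one vector $\col$;
\item compute the mean and subtract it to get a variance;
\item add the variances over columns and samples;
\item condition on the data to separate the noise from the projection error.
\end{enumerate}
One then treats $\Hk$ and applies Markov's inequality. Our simplification
replaces all four stages by one orthogonality statement, which has no cases,
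and obtains the bound on $\Hk$ by substitution. The constants are not new.
Neither is the principle we use, the orthogonality of martingale differences,
which is standard in the study of quadratic forms \cite{deJong}. Our comparison
is with the route just described; we have not examined the proofs in
\cite{ICML} or in the dissertation \cite{Thesis}.

We now recall the update to be analyzed. Each sample $\x_i\in\RR^p$ is observed
through $\y_i=\R_i^T\x_i$, where $\R_i\in\RR^{p\times m}$. Compressive K-SVD
\cite{CKSVD} alternates between sparse coding and least-squares updates of the
atoms. In the K-means case, each sample uses one atom with coefficient one. If
$\I_k$ indexes the samples that use atom $k$, the update minimizes
$\sum_{i\in\I_k}\|\y_i-\R_i^T\mathbf{d}_k\|_2^2$. Its normal equations are
\begin{equation}\label{eq:normal}
\Big(\sum_{i\in\I_k}\R_i\R_i^T\Big)\mathbf{d}_k=\sum_{i\in\I_k}\R_i\y_i.
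\end{equation}

\section{Theoretical Analysis: A Short Proof for K-Means}\label{sec:proof}

We use the model of \cite{PBH}. Fix a cluster $\I_k$ of size
$N\triangleq|\I_k|$ and with center $\dk$, and let
\begin{equation}\label{eq:model}
\x_i=\dk+\eps_i,\qquad i\in\I_k.
\end{equation}
The noise vectors $\eps_i$ are i.i.d.\
$\mathcal{N}(\mathbf{0},\frac{\sigma^2}{p}\Id)$, where $\Id$ is the $p\times p$
identity. Thus $\E\|\eps_i\|_2^2=\sigma^2$ and
$\E\|\x_i\|_2^2=\|\dk\|_2^2+\sigma^2$.

\begin{assumption}\label{as:1}
The entries of all the matrices $\R_i$ are i.i.d.\ and independent of the
noise. They have mean zero, second moment $\mu_2>0$, and fourth moment
$\mu_4<\infty$.
\end{assumption}

Write $\kappa\triangleq\mu_4/\mu_2^2-3$ for the kurtosis and
$\SNR\triangleq\|\dk\|_2^2/\sigma^2$, with $1/\SNR=0$ if $\sigma=0$. After
rescaling, \eqref{eq:normal} becomes $\Hk\mathbf{d}_k=\fk$, where
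\begin{equation}\label{eq:Hf}
\Hk\triangleq\frac{\sum_{i\in\I_k}\R_i\R_i^T}{m\mu_2N},\qquad
\fk\triangleq\frac{\sum_{i\in\I_k}\R_i\y_i}{m\mu_2N}.
\end{equation}

\begin{thm}[{\cite[Thm.~2]{PBH}}]\label{thm:main}
Under Assumption~\ref{as:1}, for every $\eta>0$,
\begin{equation}\label{eq:Hbound}
\PP\left(\frac{\|\Hk-\Id\|_F}{\|\Id\|_F}\le\eta\right)\ge1-P_0,
\end{equation}
where
\[
P_0=\frac{\kappa+1+p}{mN\eta^2}.
\]
If the samples follow \eqref{eq:model} with $\dk\ne\mathbf{0}$, then also
\begin{equation}\label{eq:fbound}
\PP\left(\frac{\|\fk-\dk\|_2}{\|\dk\|_2}\le\eta\right)\ge1-P_1,
\end{equation}
where
\[
P_1=P_0+\frac{1}{\SNR}\Big(P_0+\frac{1}{N\eta^2}\Big).
\]
As $N\to\infty$, we have $\Hk\to\Id$ and $\fk\to\dk$ in mean square and in
probability.
\end{thm}

\begin{IEEEproof}
Scaling the entries changes none of $\Hk$, $\fk$, $\kappa$, so let $\mu_2=1$.
An entry $r$ then has $\E r^2=1$ and $\E(r^2-1)^2=\kappa+2$.

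Fix a coordinate $a$. Let $(i,\col)$ run through the $mN$ pairs consisting of
an index $i\in\I_k$ and a column $\col$ of $\R_i$. Since
$\R_i\y_i=\sum_{\col}\col\,(\col^T\x_i)$,
\begin{multline}\label{eq:key}
(\fk-\dk)_a=\frac1N\sum_i\underline{\epsilon_{i,a}}\\
+\frac{1}{mN}\sum_{(i,\col)}\Big(x_{i,a}\,\underline{(r_a^2-1)}
+\sum_{b\ne a}x_{i,b}\,r_a\,\underline{r_b}\Big).
\end{multline}
Write the sums out term by term. \emph{Each underlined factor has mean zero and
is independent of everything to its left}, because the noise vector or matrix
entry in it appears there for the first time. So the product of two different
terms has mean zero: the underlined factor of the later term splits off.

The mean square of \eqref{eq:key} is therefore the sum of the mean squares of
its terms. Each term is a product of independent square-integrable factors,
and the two kinds in parentheses have mean squares $(\kappa+2)\,\E x_{i,a}^2$
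and $\E x_{i,b}^2$. Now sum over $a$. Each coordinate of $\x_i$ receives the
weight $\kappa+2$ once and the weight $1$ exactly $p-1$ times, so
\begin{equation}\label{eq:mse}
\E\|\fk-\dk\|_2^2=\frac{\sigma^2}{N}
+\frac{\kappa+1+p}{mN}\big(\|\dk\|_2^2+\sigma^2\big).
\end{equation}

Column $b$ of $\Hk$ is the vector $\fk$ obtained when $\sigma=0$ and $\dk$ is
column $b$ of $\Id$. Summing \eqref{eq:mse} over these $p$ cases gives
\begin{equation}\label{eq:mseH}
\E\|\Hk-\Id\|_F^2=\frac{\kappa+1+p}{mN}\,\|\Id\|_F^2.
\end{equation}
The right sides of \eqref{eq:mseH} and \eqref{eq:mse} equal
$P_0\eta^2\|\Id\|_F^2$ and $P_1\eta^2\|\dk\|_2^2$, so Markov's inequality gives
\eqref{eq:Hbound} and \eqref{eq:fbound}. Both right sides tend to zero as
$N\to\infty$, which gives the convergence.
\end{IEEEproof}

The proof shows where the constant comes from. In
$\kappa+1+p=(\kappa+2)+(p-1)$, the first part is the fluctuation of the gain
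$r_a^2$ applied to the wanted coordinate. The second is interference from the
other $p-1$ coordinates. Gaussianity is never used: it is enough that the
noise vectors are independent, with mean zero and $\E\|\eps_i\|_2^2=\sigma^2$.
Nor must the projection entries be symmetric.

As an example, take entries equal to $\pm1$ with probability $\frac{1}{2s}$
each and equal to $0$ otherwise, so that $\kappa=s-3$. By \eqref{eq:mseH}, the
mean squared relative error of $\Hk$ is exactly $(p+s-2)/(mN)$. For $p\ge2$,
passing from dense signs ($s=1$) to one nonzero entry per column on average
($s=p$) exactly doubles it.

Finally, if the cluster grows by appending samples, the convergence is also
almost sure. Indeed, $\Hk$ and $\fk$ are averages of $N$ i.i.d.\ integrable
terms, and their means are $\Id$ and $\dk$ because every term of
\eqref{eq:key} has mean zero. The strong law of large numbers applies.

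\section{Sharing Projections Across Blocks}\label{sec:blocks}

To save memory and computation, the algorithm of \cite{PBH} divides the samples
into $L$ fixed blocks and uses one matrix per block. Suppose that these $L$
matrices satisfy Assumption~\ref{as:1}, and let $\R_i$ in \eqref{eq:Hf} denote
the matrix of the block containing sample $i$. Let $\I_k^{(l)}$ be the part of
$\I_k$ in block $l$, put $N_l\triangleq|\I_k^{(l)}|$, and define the effective
number of matrices
\[
L_k\triangleq\frac{N^2}{\sum_{l=1}^L N_l^2}.
\]

\begin{cor}\label{cor:blocks}
With shared matrices, \eqref{eq:Hbound} and \eqref{eq:fbound} hold with $P_0$
and $P_1$ replaced by
\[
P_0'=\frac{\kappa+1+p}{mL_k\eta^2},\qquad
P_1'=P_0'+\frac{1}{\SNR}\Big(P_0+\frac{1}{N\eta^2}\Big).
\]
\end{cor}

\begin{IEEEproof}
Let $\mu_2=1$ and $\z_l\triangleq\sum_{i\in\I_k^{(l)}}\x_i$. Then
\eqref{eq:key} holds with $\z_l$ in place of $\x_i$ in its second line, the sum
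now running over the pairs of a block $l$ and a column of its matrix. The
underlined factors have the same property as before. Since
$\E\|\z_l\|_2^2=N_l^2\|\dk\|_2^2+N_l\sigma^2$, the same count gives
\[
\E\|\fk-\dk\|_2^2=\frac{\sigma^2}{N}
+\frac{\kappa+1+p}{m}\Big(\frac{\|\dk\|_2^2}{L_k}+\frac{\sigma^2}{N}\Big).
\]
This equals $P_1'\eta^2\|\dk\|_2^2$. Its noiseless cases sum to
$\E\|\Hk-\Id\|_F^2=P_0'\eta^2\|\Id\|_F^2$, and Markov's inequality finishes the
proof.
\end{IEEEproof}

One matrix per sample gives $L_k=N$ and recovers Theorem~\ref{thm:main}, while
a cluster spread evenly over the blocks has $L_k=L$. Sharing leaves the
contribution of the noise unchanged. It multiplies the rest of the mean squared
error by exactly $N/L_k$, which quantifies the tradeoff between accuracy and
the number of distinct matrices discussed in \cite{PBH}.

\end{document}
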